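# A Short Proof of the Regret Bounds for Ensemble Sampling in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble sampling explores by reusing a fixed collection of random perturbations, which therefore become dependent on the data. Anonymous (2026) recently showed that the algorithm ES-LSVI nevertheless has regret $\widetilde{\mathcal O}(d^2H^2\sqrt T+d^4H^5)$ in linear Markov decision processes (MDPs), using $\widetilde{\mathcal O}(dH)$ members in its signed mode. Its absolute mode has regret $\widetilde{\mathcal O}(d^2H^{3/2}\sqrt T+d^4H^4)$ with $\widetilde{\mathcal O}(d)$ members. Here $d$ is the dimension, $H$ the horizon and $T$ the number of steps. That proof handles the dependence by citing an exceedance theorem which rests on a Brownian embedding. We prove both bounds at full strength, entirely in discrete time. A projection of the ensemble, stopped before its variance exceeds one and padded with one extra Gaussian term, is exactly a standard Gaussian vector. Union bounds over a single net then give both the concentration and the anti-concentration of the perturbations, and one Bellman argument covers both modes.

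## 1 Introduction

Randomized exploration in reinforcement learning is usually analyzed by showing that the sampled value function is optimistic with constant probability (Russo, 2019; Zanette et al., 2020). If the noise is redrawn in each episode, this follows by conditioning on the past. Ensemble sampling (Osband et al., 2016; Lu and Van Roy, 2017) keeps its noise. The perturbations have helped to choose the data, so they need not be Gaussian given the data.

For linear bandits, Janz et al. (2026) overcame this obstacle with a uniform exceedance theorem: at all times and in all directions, a constant fraction of the members have a large normalized perturbation. Their proof interpolates the noise by pinned Brownian motions and applies the Dambis–Dubins–Schwarz and Knight theorems. It then controls Ornstein–Uhlenbeck boundary crossings between the points of a time grid, and finally covers the directions by a net. They remark that they know no equally sharp discrete argument. Anonymous (2026) cites this theorem and adds separate optimism and regret arguments for the two modes of ES-LSVI. To our knowledge, this is the only previous proof of the bounds above.

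Continuous time enters that proof because the accumulated variance in a fixed direction is random, so all its possible values must be controlled. We instead fix the variance at one and let the *length* of the direction vary. A net over directions is needed anyway, and a net of the ball is essentially no larger than a net of the sphere. Our contributions are as follows.

- We give an elementary proof of uniform exceedance (Lemma 1). It uses a moment generating function, a net and standard tail bounds. The same proof bounds the perturbations from above.
- We treat the signed and absolute modes together. They share one covering argument, one optimism recursion and one martingale bound on the regret.
- We recover Theorem 1 of Anonymous (2026) for the same algorithm, assumptions and ensemble sizes, with all parameters explicit.

Stopping and padding is a classical device from the martingale central limit theorem (Dvoretzky, 1972; Bolthausen, 1982). Our Bellman arguments are streamlined forms of those of Zanette et al. (2020) and Anonymous (2026). Appendix A gives detailed credit, and Appendix C states the standard inequalities that we cite.

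## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. Logarithms are natural, and $\widetilde{\mathcal O}$ hides logarithmic factors in $d,H,K,1/\delta$.

**Markov decision process.** An episodic MDP has horizon $H$, transition kernels $P_h$ and deterministic rewards $r_h(s,a)\in[0,1]$. We write $P_hV(s,a)=\int V(s')P_h(ds'\mid s,a)$ and $B_h=H-h+1$. A policy $\pi$ has value functions $V_h^\pi$. An optimal deterministic policy $\pi^*$ has values $V_h^*$ and $Q_h^*=r_h+P_hV_{h+1}^*\le B_h$. As usual, maxima over actions are assumed to be attained measurably.

The agent plays $K$ episodes, and $T=KH$. In episode $k$ it sees a state $s_{k,1}$, which may depend on the past, and runs a policy $\pi_k$. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K R_k,\qquad R_k=V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1}).$$

**Definition 1** (Linear MDP; Jin et al., 2020). *There are known features $\phi(s,a)\in\mathbb R^d$, unknown vectors $\theta_h$ and unknown vectors of signed measures $\mu_h$ such that $r_h=\langle\phi,\theta_h\rangle$ and $P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$. They satisfy $\|\phi\|_2\le1$, $\|\theta_h\|_2\le\sqrt d$, and $\|\int V\,d\mu_h\|_2\le\sqrt d\,\|V\|_\infty$ for bounded measurable $V$.*

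Thus $w_h(V):=\theta_h+\int V\,d\mu_h$ satisfies
$$r_h+P_hV=\langle\phi,w_h(V)\rangle,\qquad \|w_h(V)\|_2\le\sqrt d\,(1+\|V\|_\infty).\tag{1}$$

## 3 Algorithm

We recall ES-LSVI (Anonymous, 2026) in the form covered by its regret theorem: linear models, Gaussian noise and regularization $\lambda=1$. Its parameters are the ensemble size $m$, the noise scale $\eta$ and thresholds $0<\alpha_L<\alpha_U$.

**Persistent perturbations.** Member $j\in[m]$ starts with a vector $g_h^j\sim\mathcal N(0,\eta^2I_d)$ for each step $h$. After the feature $\phi_{i,h}=\phi(s_{i,h},a_{i,h})$ is observed, the member draws $\xi_{i,h}^j\sim\mathcal N(0,\eta^2)$. Every draw is independent of all that precedes it. Set
$$\Lambda_{k,h}=I_d+\sum_{i<k}\phi_{i,h}\phi_{i,h}^\top,\qquad z_{k,h}^j=g_h^j+\sum_{i<k}\phi_{i,h}\xi_{i,h}^j,\qquad \sigma_{k,h}(s,a)=\|\phi(s,a)\|_{\Lambda_{k,h}^{-1}}.$$

**Signed and absolute estimates.** Let $\psi(x)=x$ in the signed mode and $\psi(x)=|x|$ in the absolute mode. Let $\nu$ equal $1$ on $[0,\alpha_L]$, equal $0$ on $[\alpha_U,\infty)$, and interpolate linearly in between. Starting from $V_{k,H+1}^j=0$, define
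$$\begin{aligned}
\hat w_{k,h}^j&=\Lambda_{k,h}^{-1}\sum_{i<k}\phi_{i,h}\big[r_h(s_{i,h},a_{i,h})+V_{k,h+1}^j(s_{i,h+1})\big],\\
\widetilde Q_{k,h}^j&=\langle\phi,\hat w_{k,h}^j\rangle+\psi\big(\langle\phi,\Lambda_{k,h}^{-1}z_{k,h}^j\rangle\big),\\
Q_{k,h}^j&=\nu(\sigma_{k,h})\,\widetilde Q_{k,h}^j+\big(1-\nu(\sigma_{k,h})\big)B_h,\qquad V_{k,h}^j(s)=\max_aQ_{k,h}^j(s,a).
\end{aligned}$$

**Member selection.** Let $\pi_k^j$ be the greedy policy of member $j$. After seeing $s_{k,1}$, the agent draws $J_k$ uniformly from $[m]$ and runs $\pi_k=\pi_k^{J_k}$. We write $\mathcal F_k$ for everything drawn or observed before $J_k$. The estimates of all members in episode $k$ are $\mathcal F_k$-measurable.

## 4 Theoretical Results

### 4.1 Regret Bounds

Fix $\delta\in(0,1/2)$ and put
$$n=\frac{64\,mdHK}{\delta},\qquad \iota=\log n,\qquad \beta=20\,dH\sqrt\iota,\qquad
(D,\eta)=\begin{cases}(dH,\ 4\sqrt H\beta)&\text{signed mode},\\ (d,\ 20\beta)&\text{absolute mode},\end{cases}$$
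$$\kappa=\beta+4\eta\sqrt{d\iota},\qquad \alpha_U=\frac1\kappa,\qquad \alpha_L=\frac1{2\kappa}.$$

**Theorem 1** (Regret bounds for ES-LSVI). *In a linear MDP, run ES-LSVI with these parameters and any $m$ satisfying $m\ge200D\iota$. With probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le33\,\kappa\sqrt{dHT\iota}+264\,dH^2\kappa^2\iota.\tag{2}$$
*The condition is met by some $m=\widetilde{\mathcal O}(D)$, which gives the following.*

1. ***Signed mode.*** *$m=\widetilde{\mathcal O}(dH)$, $\eta=\widetilde{\mathcal O}(dH^{3/2})$ and $\mathrm{Regret}(K)\le\widetilde{\mathcal O}(d^2H^2\sqrt T+d^4H^5)$.*
2. ***Absolute mode.*** *$m=\widetilde{\mathcal O}(d)$, $\eta=\widetilde{\mathcal O}(dH)$ and $\mathrm{Regret}(K)\le\widetilde{\mathcal O}(d^2H^{3/2}\sqrt T+d^4H^4)$.*

**Discussion of Theorem 1.** Items 1 and 2 are the main theorem of Anonymous (2026), including its lower-order terms. Appendix B.1 checks that the exact ensemble sizes used there satisfy our condition. We will use the following crude bounds, which follow from the definitions and $\iota\le m/200$:
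$$3H\le2\beta\le\kappa\le1620\,(dH)^{3/2}\iota\le n^2.\tag{3}$$

### 4.2 Regret Analysis

The proof has four steps, each common to both modes. The lemmas are proved in Appendix B.2.

**Step 1. Two-sided control of the perturbations.** The first lemma handles the dependence between the noise and the data.

**Lemma 1** (Persistent Gaussian ensembles). *Let $(\mathcal G_t)_{t=0}^N$ be a filtration. For $t\in[N]$, let $x_t\in\mathbb R^p$ be $\mathcal G_{t-1}$-measurable with $\|x_t\|_2\le1$. Let $\xi_t=(\xi_t^j)_{j\in[m]}\sim\mathcal N(0,I_m)$ be $\mathcal G_t$-measurable and independent of $\mathcal G_{t-1}$. Put $G=\sum_tx_tx_t^\top$ and $z^j=\sum_tx_t\xi_t^j$. Suppose that $G\succeq I_p$, $n\ge128mN$ and $m\ge200p\log n$. Then, with probability at least $1-3/n$, every $v\in\mathbb R^p$ satisfies*
$$\max_j|\langle v,z^j\rangle|\le4\sqrt{p\log n}\,\|v\|_G,\qquad \#\Big\{j:\langle v,z^j\rangle\ge\tfrac14\|v\|_G\Big\}\ge\frac m5 .$$

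The proof constructs a list of at most $n^{3p}$ random vectors, each with law exactly $\mathcal N(0,I_m)$. With high probability, every normalized projection $(\langle v,z^j\rangle/\|v\|_G)_j$ is within $1/4$ of a vector in the list.

To apply the lemma, call $\mathcal H\subseteq[H]$ a *block* if it is a singleton, or if the mode is signed and $\mathcal H=[H]$. Fix an episode $k$ and a block $\mathcal H$, and work in $(\mathbb R^d)^{\mathcal H}$, whose dimension is $p=d|\mathcal H|\le D$. Form the following sequence.

- The first $p$ features are the standard basis vectors. Their noises are the corresponding coordinates of $(g_h^j/\eta)_{h\in\mathcal H}$, regarded as drawn one coordinate at a time.
- Next come the features $\phi_{i,h}$ with $i<k$ and $h\in\mathcal H$, in chronological order, each placed in component $h$. Their noises are $\xi_{i,h}^j/\eta$.

Let $\mathcal G_{t-1}$ contain everything drawn or observed before the $t$-th noise vector, and let $\mathcal G_N=\mathcal F_k$. Then
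$$G=\mathrm{diag}(\Lambda_{k,h})_{h\in\mathcal H},\qquad z^j=(z_{k,h}^j/\eta)_{h\in\mathcal H},\qquad N=|\mathcal H|(d+k-1)\le dHK,$$
so Lemma 1 applies. There are at most $2KH$ pairs $(k,\mathcal H)$. Its conclusion therefore holds for all of them on an event $\mathcal E_1$ of probability at least $1-6KH/n$.

On $\mathcal E_1$, the first conclusion for singleton blocks gives
$$\|z_{k,h}^j\|_{\Lambda_{k,h}^{-1}}\le4\eta\sqrt{d\iota}=\kappa-\beta\qquad\text{for all }k,h,j.\tag{4}$$
In the second conclusion take $v=(\Lambda_{k,h}^{-1}f_h)_{h\in\mathcal H}$. For every $k$, every block and all vectors $f_h\in\mathbb R^d$, at least $m/5$ members then satisfy
$$\sum_{h\in\mathcal H}\langle f_h,\Lambda_{k,h}^{-1}z_{k,h}^j\rangle\ \ge\ \frac\eta4\Big(\sum_{h\in\mathcal H}\|f_h\|_{\Lambda_{k,h}^{-1}}^2\Big)^{1/2}\ \ge\ \frac{\eta}{4\sqrt{|\mathcal H|}}\sum_{h\in\mathcal H}\|f_h\|_{\Lambda_{k,h}^{-1}}.\tag{5}$$

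**Step 2. Concentration of the regression estimates.** Write $e_{k,h}^j=\hat w_{k,h}^j-w_h(V_{k,h+1}^j)$ for the regression error. Define the width
$$b_{k,h}=\kappa\,\sigma_{k,h}+3H\,\mathbb 1\{\sigma_{k,h}>\alpha_L\}.$$

**Lemma 2** (Regression error and Bellman residual). *There is an event $\mathcal E_2$ of probability at least $1-H/n$ such that, on $\mathcal E=\mathcal E_1\cap\mathcal E_2$, for all $k,h,j$ and all state–action pairs,*
$$\|e_{k,h}^j\|_{\Lambda_{k,h}}\le\beta,\qquad \big|Q_{k,h}^j-r_h-P_hV_{k,h+1}^j\big|\le b_{k,h}.$$

**Step 3. Optimism.** Both modes produce a large set of members that is optimistic on average.

**Lemma 3** (Optimism). *On $\mathcal E$, for every $k$ there is a set $\mathcal J_k\subseteq[m]$ with $|\mathcal J_k|\ge m/5$ and*
$$\frac1{|\mathcal J_k|}\sum_{j\in\mathcal J_k}V_{k,1}^j(s_{k,1})\ge V_1^*(s_{k,1}).$$

**Step 4. Conditional expected regret.** Let $Z_k=\sum_hb_{k,h}(s_{k,h},a_{k,h})$ be the total width along the trajectory of episode $k$.

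**Lemma 4** (From optimism to regret). *On $\mathcal E$, for every $k$, $\ \mathbb E[R_k\mid\mathcal F_k]\le11\,\mathbb E[Z_k\mid\mathcal F_k]$.*

Theorem 1 follows by one application of the Azuma–Hoeffding inequality and the elliptical potential bound (Appendix B.1).

## 5 Conclusion

The regret bounds for both modes of ES-LSVI have a short proof in discrete time. It suffices to understand the ensemble at a single variance level, where stopping and padding make it exactly Gaussian. Lemma 1 does not refer to an MDP, so it applies to other algorithms that accumulate Gaussian noise along adaptively chosen features. The exact identity uses Gaussianity, and we make no claim about other perturbation laws.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Provably efficient ensemble sampling for reinforcement learning. Submission to ICLR 2027, 2026.

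E. Bolthausen. Exact convergence rates in some martingale central limit theorems. *Annals of Probability*, 10:672–688, 1982.

A. Dvoretzky. Asymptotic normality for sums of dependent random variables. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, vol. II, 513–535, 1972.

T. Hwang and M. Oh. Linear ensemble sampling with smaller ensembles. arXiv:2609.13954, 2026.

D. Janz, A. Litvak, and C. Szepesvári. Ensemble sampling for linear bandits: small ensembles suffice. *NeurIPS*, 2024.

D. Janz, A. Akhavan, and C. Szepesvári. Sharp analysis of linear ensemble sampling. *COLT*, 2026. arXiv:2602.08026.

C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

T. Kitamura, S. Liu, and C. Szepesvári. Randomized exploration for linear bandits via absolute perturbations. arXiv:2606.28616, 2026.

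H. Lee and M. Oh. Improved regret of linear ensemble sampling. *NeurIPS*, 2024.

Y. Li. Probability tools for sequential random projection. arXiv:2402.14026, 2024.

X. Lu and B. Van Roy. Ensemble sampling. *NeurIPS*, 2017.

J.-C. Mourrat. On the rate of convergence in the martingale central limit theorem. *Bernoulli*, 19(2):633–645, 2013.

I. Osband, C. Blundell, A. Pritzel, and B. Van Roy. Deep exploration via bootstrapped DQN. *NeurIPS*, 2016.

D. Russo. Worst-case regret bounds for exploration via randomized value functions. *NeurIPS*, 2019.

A. Zanette, D. Brandfonbrener, E. Brunskill, M. Pirotta, and A. Lazaric. Frequentist regret bounds for randomized least-squares value iteration. *AISTATS*, 2020.

## A Related Work

Table 1: Ingredients of the two proofs of Theorem 1.

| Task | Anonymous (2026), with Janz et al. (2026) | This paper |
|---|---|---|
| Exceedance | Brownian interpolation, time change, Knight's theorem, boundary crossing on a time grid, net | Stop and pad, net |
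| Size of perturbations | Separate Gaussian and self-normalized bounds | Same argument as exceedance |
| Regression error | One covering argument per mode | One covering argument |
| Optimism | Weighted recursion (signed), averaged induction (absolute) | One recursion |
| Cumulative regret | Two martingales per mode | One martingale |

**Ensemble sampling in bandits.** Janz et al. (2024) obtained regret $\widetilde{\mathcal O}(d^{5/2}\sqrt T)$ for a symmetrized algorithm. Lee and Oh (2024) obtained $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$ with an ensemble that grows with the number of arms. Janz et al. (2026) reached this rate with $\mathcal O(d\log T)$ members. The second conclusion of Lemma 1, after a union bound over rounds, is their exceedance theorem up to constants. The statement is theirs, and our contribution is the proof. Nets over directions appear in both papers of Janz et al. Hwang and Oh (2026) reduce the ensemble size by refreshing the noise, and they also invoke the Brownian exceedance theorem.

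**Stopping and padding.** Completing a stopped martingale so that its conditional variance is deterministic goes back at least to Dvoretzky (1972) and Bolthausen (1982); see Mourrat (2013, Section 2). Li (2024) uses stopped processes to prove a sequential Johnson–Lindenstrauss lemma. That result controls the Euclidean norm of a projection, whereas we need the number of its large positive coordinates.

**Randomized exploration in linear MDPs.** Covering the value functions is due to Jin et al. (2020). The interpolation $\nu$, the boundedness induction and the weighted recursion along $\pi^*$ come from Zanette et al. (2020). From Anonymous (2026) we take the stacking of the $H$ steps, the use of average optimism in the absolute mode, and the pairwise comparison of members behind Lemma 4. Kitamura et al. (2026) obtain optimism in expectation from freshly drawn absolute perturbations in linear bandits.

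## B Theoretical Guarantees for Linear MDPs

### B.1 Cumulative Regret

*Proof of Theorem 1.* We have $0\le R_k\le H$. Also $0\le Z_k\le2H\kappa$, by $\sigma_{k,h}\le1$ and (3). So the $\mathcal F_{k+1}$-measurable variable $X_k=R_k-11Z_k$ always lies in a fixed interval of length $23H\kappa$. By Lemma 5, with probability at least $1-1/n$,
$$\sum_kX_k\le\sum_k\mathbb E[X_k\mid\mathcal F_k]+17H\kappa\sqrt{K\iota}.$$
On $\mathcal E$, every conditional expectation on the right is nonpositive by Lemma 4. Hence $\mathrm{Regret}(K)\le11\sum_kZ_k+17H\kappa\sqrt{K\iota}$, except with probability at most $(6KH+H+1)/n\le\delta$.

Lemma 6(b) gives $\sum_k\sigma_{k,h}(s_{k,h},a_{k,h})^2\le2d\iota$ for each $h$. By Cauchy–Schwarz and $\mathbb 1\{\sigma>\alpha_L\}\le4\kappa^2\sigma^2$,
$$\sum_kZ_k\le\kappa H\sqrt{2dK\iota}+24\,dH^2\kappa^2\iota .$$
This proves (2).

For the ensemble size, take the choice of Anonymous (2026), $m=\lceil2000D\log y\rceil$. Here $y=8\max\{KH,dH,2\}/\delta$ in the signed mode and $y=8H\max\{K,d,2\}/\delta$ in the absolute mode. In both cases $y\ge32$, $D\le dH\le y/16$ and $K/\delta\le y/8$. Thus $n\le63y^3\log y\le y^5$, and $200D\iota\le m$.

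With this choice, $\iota$ is logarithmic in $d,H,K,1/\delta$. Moreover $\kappa=\mathcal O(d^{3/2}H^{3/2}\iota)$ in the signed mode and $\kappa=\mathcal O(d^{3/2}H\iota)$ in the absolute mode. Substituting into (2) gives items 1 and 2. ∎

### B.2 Proofs of Technical Lemmas

#### B.2.1 Proof of Lemma 1

**An exactly Gaussian vector.** Enlarge the probability space by one vector $\xi_{N+1}\sim\mathcal N(0,I_m)$ independent of $\mathcal G_N$. For a deterministic $u\in\mathbb R^p$, define
$$a_t(u)=\langle u,x_t\rangle\,\mathbb 1\Big\{\sum_{\tau\le t}\langle u,x_\tau\rangle^2\le1\Big\}\quad(t\le N),\qquad a_{N+1}(u)=\Big(1-\sum_{t\le N}a_t(u)^2\Big)^{1/2},$$
and let $Y(u)=\sum_{t\le N+1}a_t(u)\xi_t$. Each $a_t(u)$ is $\mathcal G_{t-1}$-measurable, and $a(u)$ is always a unit vector in $\mathbb R^{N+1}$. For $\gamma\in\mathbb R^m$, each factor in the product below has conditional mean one, so
$$1=\mathbb E\prod_{t\le N+1}\exp\Big(a_t(u)\langle\gamma,\xi_t\rangle-\tfrac12a_t(u)^2\|\gamma\|_2^2\Big)=e^{-\|\gamma\|_2^2/2}\;\mathbb E\,e^{\langle\gamma,Y(u)\rangle}.$$
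Therefore $Y(u)\sim\mathcal N(0,I_m)$.

**A union bound.** Let $\epsilon=n^{-2}$, and let $\mathcal C$ be a deterministic $(\epsilon/\sqrt N)$-net of the unit ball of $\mathbb R^p$. By Lemma 7 we may take $|\mathcal C|\le(3\sqrt Nn^2)^p\le n^{3p}$. Each of the following statements fails with probability at most $1/n$.

1. *For all $u\in\mathcal C$, at least $m/5$ coordinates of $Y(u)$ are at least $1/2$.* A standard normal exceeds $1/2$ with probability greater than $0.3$. Hoeffding's inequality bounds the failure probability by $n^{3p}e^{-m/50}\le n^{-p}$.
2. *For all $u\in\mathcal C$, $\|Y(u)\|_\infty\le\sqrt{10p\log n}$.* The Gaussian tail bound gives failure probability at most $n^{3p}\cdot2m\,n^{-5p}\le1/n$.
3. *$\sum_{t\le N+1}\|\xi_t\|_2^2\le n^2/64$.* The sum has mean $m(N+1)\le n/64$, so this follows from Markov's inequality.

**Approximation.** Assume statements 1–3. By homogeneity it suffices to treat $v$ with $\|v\|_G=1$. Since $G\succeq I_p$, such a $v$ lies in the unit ball. Since $G\preceq NI_p$, some $u\in\mathcal C$ satisfies $\|u-(1-\epsilon)v\|_G\le\epsilon$. It follows that
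$$\|u\|_G\le1,\qquad u^\top Gv\ge1-2\epsilon .$$
The first inequality says that every indicator in the definition of $a(u)$ equals one. So the unit vector $c=(\langle v,x_1\rangle,\dots,\langle v,x_N\rangle,0)$ satisfies
$$\|a(u)-c\|_2^2=2-2u^\top Gv\le4\epsilon .$$
By Cauchy–Schwarz and statement 3, for every $j$,
$$\big|Y^j(u)-\langle v,z^j\rangle\big|=\Big|\sum_{t\le N+1}\big(a_t(u)-c_t\big)\xi_t^j\Big|\le2\sqrt\epsilon\cdot\frac n8=\frac14 .$$
The point $u$ depends on the data, but statements 1 and 2 hold for all of $\mathcal C$ at once. They now give the two conclusions, as $\frac12-\frac14=\frac14$ and $\sqrt{10p\log n}+\frac14\le4\sqrt{p\log n}$. The conclusions do not involve $\xi_{N+1}$, so they hold with the same probability on the original space. ∎

#### B.2.2 Proof of Lemma 2

**The event $\mathcal E_2$.** For $\omega=(w,\zeta,A)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^{d\times d}$, viewed as a Euclidean vector of dimension at most $3d^2$, set
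$$V_{h,\omega}(s)=\max_a\Big\{B_h+\nu(\|A\phi\|_2)\big[\langle\phi,w\rangle+\psi(\langle\phi,\zeta\rangle)-B_h\big]\Big\},\qquad\phi=\phi(s,a).$$
Define the deterministic classes
$$\mathcal V_h=\{V_{h,\omega}:\|\omega\|_2\le2\kappa,\ \|V_{h,\omega}\|_\infty\le2B_h\},\qquad \mathcal V_{H+1}=\{0\}.$$
When $\|\omega\|_2\le2\kappa$, the square bracket is at most $5\kappa$ in absolute value. Also $\psi$ is $1$-Lipschitz and $\nu$ is $2\kappa$-Lipschitz. So $\omega\mapsto V_{h,\omega}$ is Lipschitz into the supremum norm, with constant $2+10\kappa^2\le12\kappa^2$. By Lemma 7 and (3), $\mathcal V_h$ contains a $(1/K)$-net of size at most $(72\kappa^3K)^{3d^2}\le n^{21d^2}$.

Let
$$M_{k,h}(V)=\sum_{i<k}\phi_{i,h}\big[V(s_{i,h+1})-P_hV(s_{i,h},a_{i,h})\big].$$
For fixed $V\in\mathcal V_{h+1}$, the terms in brackets are conditionally centered and $2H$-sub-Gaussian. Apply Lemma 6(a) with $\delta'=n^{-22d^2}$ to each step and each net point. On an event $\mathcal E_2$ of probability at least $1-H/n$, all net points satisfy $\|M_{k,h}(V)\|^2_{\Lambda_{k,h}^{-1}}\le4H^2\cdot45d^2\iota$ for all $k,h$. Changing $V$ by at most $1/K$ changes $M_{k,h}(V)$ by at most $2$ in norm. Hence, on $\mathcal E_2$,
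$$\|M_{k,h}(V)\|_{\Lambda_{k,h}^{-1}}\le16\,dH\sqrt\iota\qquad\text{for all }k,h\text{ and }V\in\mathcal V_{h+1}.\tag{6}$$

**Backward induction.** Work on $\mathcal E$, fix $k$ and $j$, and drop these two indices. We show that $V_h\in\mathcal V_h$, obtaining the two claims along the way. This holds for $h=H+1$. Suppose that $V_{h+1}\in\mathcal V_{h+1}$.

By (1), $e_h=\Lambda_h^{-1}[M_h(V_{h+1})-w_h(V_{h+1})]$ and $\|w_h(V_{h+1})\|_2\le2H\sqrt d$. So (6) gives the first claim:
$$\|e_h\|_{\Lambda_h}\le16dH\sqrt\iota+2H\sqrt d\le\beta.$$
Moreover,
$$\widetilde Q_h-r_h-P_hV_{h+1}=\langle\phi,e_h\rangle+\psi\big(\langle\phi,\Lambda_h^{-1}z_h\rangle\big),\tag{7}$$
which by (4) is at most $\kappa\sigma_h$ in absolute value. The second claim follows, because $|B_h-r_h-P_hV_{h+1}|\le3H$ and $1-\nu(\sigma_h)\le\mathbb 1\{\sigma_h>\alpha_L\}$.

Wherever $\nu(\sigma_h)>0$ we have $\kappa\sigma_h\le1$, and so $|\widetilde Q_h|\le2+2B_{h+1}=2B_h$. Hence $|Q_h|\le2B_h$ everywhere. Finally, $V_h=V_{h,\omega}$ for $\omega=(\hat w_h,\Lambda_h^{-1}z_h,\Lambda_h^{-1/2})$. The three components have Euclidean norms at most $2\beta$, $\kappa$ and $\sqrt d$, each of which is at most $\kappa$. Thus $V_h\in\mathcal V_h$. ∎

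#### B.2.3 Proof of Lemma 3

Fix $k$, drop it from the notation, and write $\nu_h=\nu(\sigma_h)$. Take any state $s$, and evaluate state–action functions at $(s,\pi_h^*(s))$. Using $B_h\ge Q_h^*$ and then (7),
$$\begin{aligned}
V_h^j-V_h^*\ \ge\ Q_h^j-Q_h^*\ &\ge\ \nu_h\,(\widetilde Q_h^j-Q_h^*)\\
&=\ \nu_h\Big[\langle\phi,e_h^j\rangle+\psi\big(\langle\phi,\Lambda_h^{-1}z_h^j\rangle\big)+P_h(V_{h+1}^j-V_{h+1}^*)\Big].
\end{aligned}$$
Let $\mathbb E^\pi$ average over a trajectory $(s_h,a_h)_h$ of $\pi$ started at $s_1=s_{k,1}$, with all estimates held fixed. Set
$$f_h=\mathbb E^{\pi^*}\Big[\phi(s_h,a_h)\prod_{\ell\le h}\nu_\ell(s_\ell,a_\ell)\Big].$$
These vectors do not depend on $j$. Unroll the recursion along $\pi^*$. In both modes $\mathbb E[U\psi(X)]\ge\psi(\mathbb E[UX])$ whenever $U\ge0$. Together with $\|e_h^j\|_{\Lambda_h}\le\beta$, this gives
$$V_1^j(s_1)-V_1^*(s_1)\ \ge\ \sum_{h=1}^H\Big[\psi\big(\langle f_h,\Lambda_h^{-1}z_h^j\rangle\big)-\beta\|f_h\|_{\Lambda_h^{-1}}\Big].\tag{8}$$

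In the signed mode, apply (5) with $\mathcal H=[H]$. Since $\eta=4\sqrt H\beta$, the right side of (8) is nonnegative for at least $m/5$ members. Let $\mathcal J_k$ consist of these members.

In the absolute mode, apply (5) with each $\mathcal H=\{h\}$. The average of $|\langle f_h,\Lambda_h^{-1}z_h^j\rangle|$ over $j\in[m]$ is then at least $\frac15\cdot\frac\eta4\|f_h\|_{\Lambda_h^{-1}}=\beta\|f_h\|_{\Lambda_h^{-1}}$. So the right side of (8) has nonnegative average, and we take $\mathcal J_k=[m]$. ∎

#### B.2.4 Proof of Lemma 4

Keep the notation of the previous proof, and let $W_j=\mathbb E^{\pi^j}\sum_hb_h(s_h,a_h)\ge0$. For any members $i,j$ we have $V_h^j(s)\ge Q_h^j(s,\pi_h^i(s))$, with equality if $i=j$. Summing the residual bound of Lemma 2 along $\pi^i$ therefore gives, at the initial state,
$$V_1^j\ge V_1^{\pi^i}-W_i,\qquad V_1^i\le V_1^{\pi^i}+W_i .$$
Chaining these inequalities yields
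$$V_1^i\ \le\ V_1^{\pi^i}+W_i\ \le\ V_1^j+2W_i\ \le\ V_1^{\pi^j}+W_j+2W_i .$$
Average over $i\in\mathcal J_k$ and $j\in[m]$. By Lemma 3,
$$\frac1m\sum_j\big(V_1^*-V_1^{\pi^j}\big)\le\frac1m\sum_jW_j+\frac2{|\mathcal J_k|}\sum_{i\in\mathcal J_k}W_i\le\frac{11}m\sum_jW_j .$$
Since $J_k$ is uniform given $\mathcal F_k$, the left side is $\mathbb E[R_k\mid\mathcal F_k]$ and the right side is $11\,\mathbb E[Z_k\mid\mathcal F_k]$. ∎

## C Auxiliary Lemmas

**Lemma 5** (Azuma–Hoeffding). *Let $(\mathcal F_k)$ be a filtration, and let $X_k$ be $\mathcal F_{k+1}$-measurable with values in a fixed interval of length $L$. Then $X_k-\mathbb E[X_k\mid\mathcal F_k]$ is conditionally $(L/2)$-sub-Gaussian, and for $x>0$,*
$$\Pr\Big(\sum_{k\le K}\big(X_k-\mathbb E[X_k\mid\mathcal F_k]\big)\ge x\Big)\le e^{-2x^2/(KL^2)}.$$

**Lemma 6** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemmas 10–11). *Let $(\mathcal G_i)$ be a filtration, let $x_i\in\mathbb R^d$ be $\mathcal G_{i-1}$-measurable with $\|x_i\|_2\le1$, and put $\Lambda_k=I_d+\sum_{i<k}x_ix_i^\top$.*

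*(a) Let $\varepsilon_i$ be $\mathcal G_i$-measurable, and centered and $R$-sub-Gaussian given $\mathcal G_{i-1}$. For $\delta'\in(0,1)$, with probability at least $1-\delta'$, all $k\le K$ satisfy*
$$\Big\|\sum_{i<k}x_i\varepsilon_i\Big\|_{\Lambda_k^{-1}}^2\le R^2\big(d\log(1+K)+2\log(1/\delta')\big).$$

*(b) Deterministically, $\sum_{k\le K}\|x_k\|_{\Lambda_k^{-1}}^2\le2d\log(1+K)$.*

**Lemma 7** (Volume bound). *For $0<r\le R$, every subset of a Euclidean ball of radius $R$ in $\mathbb R^p$ contains an $r$-net of itself with at most $(1+2R/r)^p\le(3R/r)^p$ points.*
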